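# Sparsity without randomization in huge-scale optimization: mirror descent that pays for nearly active constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a maximum of convex Lipschitz functions of sparse linear forms, subject to constraints of the same type. We give a deterministic method that improves the Anikin–Gasnikov–Gornov estimate for randomized mirror descent in two ways. The dependence on the accuracy drops from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ when the solution is measured in the 1-norm, and the size of the matrix still enters only additively, up to logarithms. Also, the number of nonzero entries in a column is replaced by a weighted count of the rows of that column that are nearly active at the solution. These rows need not be known.

**Keywords:** huge-scale optimization, mirror descent, sparsity, quantization, functional constraints, active constraints.

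## 1. Introduction

Nesterov's work on huge-scale optimization [1, 2] showed that a subgradient step on a sparse problem can be much cheaper than a matrix–vector product. A basic problem of this kind is

$$f(x)=\max_{l\in I}\sigma_l(A_l^Tx)\to\min_{x\in Q},\qquad g(x)=\max_{l\in J}\sigma_l(A_l^Tx)\le0. \tag{1}$$

Here $A_l^T$ are the rows of an $m\times n$ matrix $A$, the sets $I,J$ partition the rows, and the functions $\sigma_l:\mathbb R\to\mathbb R$ are convex and $M$-Lipschitz. Let each column have at most $s_m$ nonzero entries and each row at most $s_n$. Put $N=\operatorname{nnz}(A)+m+n$ and $L=\max_l\|A_l\|_1$. Let $R_p$ be the $p$-norm distance from the starting point to a solution $x_*$, and let $f_*=f(x_*)$.

For $J=\varnothing$ and $Q=\mathbb R^n$ or $\mathbb R^n_+$, Anikin, Gasnikov and Gornov [3, estimate (9)] reach expected accuracy $\varepsilon$ by randomized mirror descent in

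$$O\Big(N+s_m\log m\,\frac{M^2L^2R_2^2}{\varepsilon^2}\Big) \tag{2}$$

operations, including preprocessing. Functional constraints are treated in [3, 4].

Later methods improve the dependence on $\varepsilon$, but multiply it by a power of the problem size. For affine $\sigma_l$ with $M=1$, Sherman [5] obtains $\tilde O(NLR_\infty/\varepsilon)$; see also [6]. Here $\tilde O$ hides logarithmic factors. The randomized coordinate method of Carmon, Jin, Sidford and Tian [7] costs $\tilde O(N+\sqrt N L_{\rm co}R_2/\varepsilon)$. Their constant $L_{\rm co}$ is at least $L$ and at least the spectral norm of $|A|=(|A_{lj}|)$. The estimates of [8, 9] allow for about $\varepsilon^{-2/3}$ passes through all rows. For flow problems, Li and Saranurak [10] avoid such passes by rounding small multiplicative weights to zero, with dependence $\varepsilon^{-3}$. None of these estimates benefits from rows being inactive at the solution.

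Define the slack of row $l$ by $\Delta_l=f_*-\sigma_l(A_l^Tx_*)$ for $l\in I$ and $\Delta_l=-\sigma_l(A_l^Tx_*)$ for $l\in J$. Put

$$s_{\rm act}=\max_j\sum_{l:\,A_{lj}\ne0}\frac{\varepsilon}{\varepsilon+\Delta_l}\ \le\ s_m .$$

For any product of intervals $Q$, we solve (1) deterministically in

$$\tilde O\Big(N+s_{\rm act}\min\Big\{\frac{MLR_1}{\varepsilon},\ \frac{M^2L^2R_2^2}{\varepsilon^2}\Big\}\Big) \tag{3}$$

operations. Up to logarithms, this is never worse than (2). It is the case $p=1$ of a theorem that holds for every $p$-norm. No Slater or nondegeneracy condition is needed. We count real arithmetic operations, comparisons, $\exp$, $\ln$ and evaluations of $\sigma_l$ at unit cost.

The paper is arranged as follows. Section 2 constructs a quantized mirror descent for linear inequalities. It draws on continuous-time exponential weights [11], optimistic steps [12], quantized-state integration [13] and event-triggered saddle-point dynamics [14]. Our contribution there is a rounding rule under which the energy inequality also bounds the number of updates. Section 3 adds an outer loop, based on the classical inverse barrier [15], that finds out how accurately each row must be followed. Section 4 derives the theorem for (1) and compares it with the earlier estimates.

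## 2. Quantized mirror descent

Consider the system

$$Gx\le b,\qquad x\ge0, \tag{4}$$

where $|G_{ij}|\le1$ and every row and column has at most 8 nonzero entries. Let $\nu$ be the total number of rows and columns. Suppose that (4) has a solution $x_*$ with $\nu+\|x_*\|_1\le B$, where $B\ge2$ is given. We seek $\bar x\ge0$ with $G\bar x\le b+\mathbf 1$.

Regard the columns and rows as the vertices of a bipartite graph, and write $i'\sim i$ when the corresponding entry is nonzero. For $z=(x,y)\ge0$ put

$$F(z)=(-G^Ty,\ Gx-b),\qquad z_*=(x_*,0).$$

Then

$$\langle z,F(z)\rangle=-b^Ty\le-(Gx_*)^Ty=\langle z_*,F(z)\rangle. \tag{5}$$

**The method.** Each vertex $i$ stores a real number $u_i$ and a nonnegative integer $k_i$, both initially zero. Define

$$z_i=k_i^2,\qquad r_i=e^{u_i},\qquad D_i=64\Big(64+\sum_{i'\sim i}k_{i'}\Big),$$

$$\ell_i=\operatorname{clip}\big(F_i(z)/D_i\big),\qquad \pi_i=(r_i+\ell_i)_+,$$

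where clip is the projection onto $[-2,2]$. There are two rules.

1. While some vertex has $|k_i-\pi_i|\ge1$, move $k_i$ by one towards $\pi_i$. We call this a *switch*. Time stands still during switches.
2. While all $|k_i-\pi_i|<1$, let time run with $\dot u=F(z)$.

With $z_i=r_i^2$, the second rule would be entropic mirror descent in continuous time. Here $\sqrt{z_i}$ is an integer close to $r_i$, and it is placed ahead of $r_i$ when $r_i$ moves quickly.

Put

$$H=\frac12\sum_ir_i^2,\qquad V(t)=\sum_i\int_0^t(\dot r_i)_+\,dt'.$$

Until the number of switches is shown to be finite, the estimates below refer to an arbitrary initial part of the run containing finitely many switches.

**Counting switches.** Let $E=\sum_i|k_i-\pi_i|$. Initially $E\le3\nu$. A switch at $i$ leaves $\pi_i$ unchanged, so it reduces the $i$-th term by 1.

Consider a neighbour $i'$ of $i$, and let $k$ be the smaller of the old and new values of $k_i$. The number $F_{i'}$ changes by at most $2k+1$, while both values of $D_{i'}$ are at least $64(64+k)$. Changing the numerator therefore changes $\ell_{i'}$ by at most $1/32$. The two denominators differ by a factor of at most $1+1/64$. Since

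$$|\operatorname{clip}(\lambda t)-\operatorname{clip}(t)|\le2(\lambda-1)\qquad(\lambda\ge1),$$

changing the denominator contributes at most another $1/32$. There are at most 8 neighbours, so each switch reduces $E$ by at least $1/2$.

Between switches the $\ell_i$ are constant. The total increase of $E$ is thus at most the total variation of the $r_i$, which is at most $\nu+2V$. Hence

$$\text{number of switches up to time }t\ \le\ 8\nu+4V(t). \tag{6}$$

**The energy inequality.** While time runs, $\dot r_i=r_iF_i$ and $|k_i-r_i|<3$. We claim that

$$(\dot r_i)_++(r_i^2-k_i^2)F_i\le2(7k_i+12)D_i. \tag{7}$$

There are three cases.

- If $F_i\ge2D_i$, then $k_i>r_i+1$. So $k_i^2-r_i^2\ge r_i$, and the left side is nonpositive.
- If $F_i\le-2D_i$, then $\pi_i=(r_i-2)_+$. Either $\pi_i=0$ and $k_i=0$, or $k_i<r_i-1$. The left side is again nonpositive.
- If $|F_i|<2D_i$, the left side is at most $2D_i\big(r_i+3(r_i+k_i)\big)$, and we use $r_i<k_i+3$.

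Sum (7) over $i$. The degrees are bounded and $k_i<r_i+3$, so the right sides add up to at most $c_1(H+\nu)$ for an absolute constant $c_1$. By (5),

$$\dot H+\dot V\le\langle z_*,\dot u\rangle+c_1(H+\nu).$$

We stop the method at time $T=1/(2c_1)$. Let $\bar H$ be the maximum of $H$ on the part of the run under consideration. Since $H(0)=\nu/2$ and $u_i\le\frac12\ln(2\bar H)$, integration gives

$$H(t)+V(t)\le\nu+\frac B2\ln(2\bar H)+\frac{\bar H}2 .$$

Thus $\bar H\le2B+B\ln(2\bar H)$. It follows that $\bar H=O(B\ln B)$, and then that $V=O(B\ln B)$. By (6), the run reaches time $T$ after $O(B\ln B)$ switches. The average $\bar x=T^{-1}\int_0^Tx(t)\,dt$ is nonnegative, and for every row $i$,

$$(G\bar x-b)_i=u_i(T)/T\le c_2\ln B$$

with an absolute constant $c_2$.

**Implementation.** Between switches at $i$ or its neighbours, $u_i$ and $\int z_i\,dt$ are affine in time. We store their values at the last such switch, together with their slopes. The next time at which $i$ is due to switch is found from $e^{u_i}=k_i\pm1-\ell_i$, and these times are kept in a priority queue. A switch affects at most 9 vertices, so it costs $O(\log B)$.

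Finally, run the method with right side $\Lambda b$, where $\Lambda=c_3\ln B$, and divide the output by $\Lambda$. The error becomes $c_2\ln(\Lambda B)/\Lambda$, which is at most 1 for a large enough absolute constant $c_3$. We have proved the following.

**Proposition 1.** *Under the assumptions on (4), a point $\bar x\ge0$ with $G\bar x\le b+\mathbf 1$ can be found deterministically in $O(B\log^3B)$ operations.*

By scaling, error $\theta\le1$ is obtained with $B/\theta$ in place of $B$.

**Arbitrary matrices.** Now consider

$$Gx\le b,\qquad x\in Q=Q_1\times\dots\times Q_n, \tag{8}$$

where $G$ is any $m\times n$ matrix and the $Q_j$ are closed, possibly unbounded, intervals containing 0. Let $N_G=\operatorname{nnz}(G)+m+n$. Attach weights $w_{ij}>0$ to the nonzero entries so that

$$\sum_{j:\,G_{ij}\ne0}|G_{ij}|/w_{ij}\le1\quad\text{for every }i, \tag{9}$$

and put $w_{ij}=0$ elsewhere. Suppose that a solution $x_*$ of (8) satisfies $N_G+\sum_{i,j}w_{ij}|x_{*j}|\le B$. We may discard zero rows and set the variables of zero columns to 0. We reduce (8) to (4) using balanced binary trees with at most $h=O(\log B)$ levels.

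For each nonzero entry $e=(i,j)$, introduce a variable $\xi_e$ with intended value $w_ex_j$. Arrange the entries of column $j$ in a binary heap, with weights nonincreasing away from the root $e_j$. Impose

$$\xi_{e_j}\in w_{e_j}Q_j,\qquad \xi_e=\frac{w_e}{w_{e'}}\,\xi_{e'}\quad\text{if }e'\text{ is the parent of }e .$$

For row $i$, take a balanced tree whose leaves are its nonzero entries. At a leaf put $\omega_e=|G_e|/w_e$, and write $\zeta_e$ for $\operatorname{sign}(G_e)\xi_e$. At an inner vertex $v$ with children $v',v''$, put $\omega_v=\omega_{v'}+\omega_{v''}$ and introduce a variable $\zeta_v$. Impose

$$\zeta_v=\frac{\omega_{v'}\zeta_{v'}+\omega_{v''}\zeta_{v''}}{\omega_v},\qquad \omega_{\rm root}\zeta_{\rm root}\le b_i .$$

Write each equation as two inequalities, and each variable as a difference of nonnegative variables. This gives a system of the form (4), of size $O(N_G)$. The intended values at $x_*$ solve it. Their 1-norm is at most $hB$, because $|\zeta_v|$ is at most the sum of the $|\xi_e|$ below $v$.

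Solve this system with error $\theta=1/(3h)$, and let $\hat x_j$ be the projection of $\xi_{e_j}/w_{e_j}$ onto $Q_j$. Since $w_e/w_{e'}\le1$, induction down the heap gives $|\xi_e-w_e\hat x_j|\le h\theta$. By (9), the numbers $\omega_v$ on any level of a row tree sum to at most 1. So $\omega_{\rm root}\zeta_{\rm root}$ differs from $\sum_e(G_e/w_e)\xi_e$ by at most $h\theta$. Together these bounds give

$$(G\hat x)_i\le b_i+\theta+2h\theta\le b_i+1.$$

We used Proposition 1 with parameter $O(h^2B)$, which proves the next statement.

**Proposition 2.** *Suppose that (9) holds and that (8) has a solution with $N_G+\sum_{i,j}w_{ij}|x_{*j}|\le B$, where $B$ is given. Then a point $\hat x\in Q$ with $G\hat x\le b+\mathbf 1$ can be found deterministically in $O(B\log^5B)$ operations.*

When the hypothesis is not known to hold, we stop at the stated operation limit and check the output directly. The procedure then either returns a valid point or reports failure.

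## 3. Quantized mirror descent with inactive constraints

We keep the setting (8), (9), with $G\ne0$. A row with slack $\delta_i$ at the solution should only need to be followed to accuracy about $\delta_i$. The difficulty is that the slacks are unknown.

Fix $p,q\in[1,\infty]$ with $1/p+1/q=1$. For a positive vector $\delta\in\mathbb R^m$ put

$$c_j(\delta)=\sum_i\frac{w_{ij}}{\delta_i},\qquad \Psi(\delta)=\|c(\delta)\|_q .$$

Suppose that, for given $B,K\ge2$, some $x_*\in Q$ satisfies

$$\delta^*=b-Gx_*>0,\qquad \|Gx_*\|_\infty\le K,\qquad N_G+\|x_*\|_p\Psi(\delta^*)\le B. \tag{10}$$

We may assume $q\le\log_2(2n)$. Indeed, lowering $q$ to this value at most doubles $\Psi$ and does not increase $\|x_*\|_p$. Write $\Psi_*=\Psi(\delta^*)$.

Associate with $\delta$ the probability vector

$$\mu_i=\Psi(\delta)^{-q}\sum_jc_j(\delta)^{q-1}\frac{w_{ij}}{\delta_i}.$$

For every positive vector $\delta'$,

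$$\sum_i\mu_i\frac{\delta_i}{\delta_i'}\ \le\ \frac{\Psi(\delta')}{\Psi(\delta)}\ \le\ \Big(\sum_i\mu_i\Big(\frac{\delta_i}{\delta_i'}\Big)^q\Big)^{1/q}. \tag{11}$$

The left side equals $\Psi(\delta)^{-q}\sum_jc_j(\delta)^{q-1}c_j(\delta')$, so the first inequality is Hölder's. For the second, note that $c_j(\delta')/c_j(\delta)$ is the average of the ratios $\delta_i/\delta_i'$ with weights $w_{ij}/(\delta_ic_j(\delta))$. Apply Jensen's inequality in each nonzero column and sum over the columns.

**The method.** We maintain $x\in Q$, $\delta>0$ and $\tau>0$ such that

$$Gx+\delta\le b+\tau\mathbf 1,\qquad \Psi(\delta)\le32\Psi_* . \tag{12}$$

Start with $x=0$, $\tau=K$ and $\delta=b+K\mathbf 1$. Then $\delta\ge\delta^*$, so (12) holds.

At each step consider the following system in $y\in Q$ and $v\in[0,1]^m$:

$$\frac{(Gy-b)_i}{\delta_i}+2v_i\le0\quad(i=1,\dots,m),\qquad \sum_i\mu_iv_i\ge\eta. \tag{13}$$

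Try to solve it with $\eta=7/8$ and error $1/8$. To do so, multiply the inequalities by 8 and apply Proposition 2 with parameter $512B$ and the weights specified below. If this fails, do the same with $\eta=0$. Then, with $\gamma=1/(10q)$, set

$$x^+=(1-\gamma)x+\gamma y,\qquad \tau^+=(1-\gamma)\tau,\qquad \delta_i^+=\delta_i(1+\gamma a_i),\quad a_i=2v_i-\tfrac98 .$$

The method does not use the value of $\Psi_*$.

**Solvability of (13).** In the $i$-th scaled inequality, give $y_j$ the weight $16w_{ij}/\delta_i$ and $v_i$ the weight 32. In the last inequality, give each nonzero entry the weight 8. These weights satisfy (9).

Take $y=x_*$, and take $v_i=1$ if $\delta_i^*\ge2\delta_i$ and $v_i=0$ otherwise. This pair solves (13) with $\eta=0$. By (12), its weighted norm is at most

$$16\|x_*\|_p\Psi(\delta)+40m\le512\|x_*\|_p\Psi_*+40m .$$

The system has size at most $4N_G$, so the parameter $512B$ suffices. The attempt with $\eta=0$ therefore always succeeds.

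For the same pair, the first inequality in (11) gives

$$\sum_i\mu_i(1-v_i)\le2\sum_i\mu_i\frac{\delta_i}{\delta_i^*}\le\frac{2\Psi_*}{\Psi(\delta)} .$$

Hence the attempt with $\eta=7/8$ succeeds whenever $\Psi(\delta)\ge16\Psi_*$.

**Preservation of (12).** The computed pair satisfies $(Gy)_i+(2v_i-\frac18)\delta_i\le b_i$. Add $\gamma$ times this to $1-\gamma$ times the first inequality in (12). The result is that inequality for $x^+,\delta^+,\tau^+$.

Since $|a_i|\le9/8$, we always have $\delta^+\ge\delta/2$. If the first attempt failed, then $\Psi(\delta)<16\Psi_*$, and so $\Psi(\delta^+)\le32\Psi_*$.

If the first attempt succeeded, then $\sum_i\mu_iv_i\ge3/4$, and so $\sum_i\mu_ia_i\ge3/8$. For $|t|\le9/(80q)$ we have $(1-|t|)^{q+2}\ge1-3q|t|>1/2$. Taylor's formula then gives

$$(1+t)^{-q}\le1-qt+2q^2t^2 .$$

By the second inequality in (11),

$$\Big(\frac{\Psi(\delta^+)}{\Psi(\delta)}\Big)^q\le1-\frac3{80}+2\Big(\frac9{80}\Big)^2<1 .$$

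Thus (12) is preserved in both cases. After $\lceil10q\ln K\rceil$ steps we have $\tau\le1$. This proves the following.

**Proposition 3.** *Under (9) and (10), a point $\hat x\in Q$ with $G\hat x\le b+\mathbf 1$ can be found deterministically in $O(B\log^6B\,\log K)$ operations.*

If (10) is not known to hold, the procedure reports failure when the initial $\delta$ is not positive or when both attempts at some step fail. Otherwise the first inequality in (12) still holds, so the output is valid.

## 4. Solving sparse problems by quantized mirror descent

We return to (1). Let $Q$ be a product of closed intervals, and shift the starting point to $0\in Q$. An $\varepsilon$-solution is a point $\hat x\in Q$ with

$$f(\hat x)-f_*\le\varepsilon,\qquad g(\hat x)\le\varepsilon .$$

Let $n_l$ be the number of nonzero entries in row $l$, and put

$$w_{lj}=2\min\{\|A_l\|_1,\ n_l|A_{lj}|\},\qquad c_j=\sum_l\frac{Mw_{lj}}{\varepsilon+\Delta_l}. \tag{14}$$

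These weights satisfy (9), since $|A_{lj}|/w_{lj}\le\frac12\big(|A_{lj}|/\|A_l\|_1+1/n_l\big)$ at each nonzero entry.

Let $x^\circ\in Q$ be obtained from $x_*$ by setting to zero all coordinates of absolute value below $\varepsilon/(5ML)$. Fix an integer $K\ge\max\{2,\ MLR_\infty/\varepsilon\}$. It will enter only through its logarithm.

Replace $A$ by $5MA/\varepsilon$ and $\sigma_l(t)$ by $(5/\varepsilon)\,\sigma_l(\varepsilon t/(5M))$. This makes $M=1$ and $\varepsilon=5$, and leaves $c$ and $x^\circ$ unchanged. In these units,

$$|A_l^T(x^\circ-x_*)|\le1,\qquad L\|x_*\|_\infty\le5K .$$

Given a trial level $\lambda$, put $\lambda_l=\lambda$ for $l\in I$ and $\lambda_l=0$ for $l\in J$. Let $P=10NK$, and let $[\alpha_l,\beta_l]$ be the convex hull of the integers $t\in[-P,P]$ with $\sigma_l(t)\le\lambda_l+3$. By convexity, binary search finds this interval from $O(\log P)$ values of $\sigma_l$. If some interval is empty, reject the level. Otherwise consider

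$$\alpha_l\le A_l^Tx\le\beta_l\quad(l=1,\dots,m),\qquad x\in Q. \tag{15}$$

A point of $Q$ that satisfies these inequalities with error 1 has $f\le\lambda+4$ and $g\le4$.

Suppose that $\lambda\ge f_*$. Then $\sigma_l(t)\le\lambda_l+3$ whenever $|t-A_l^Tx_*|\le\Delta_l+3$. Rounding to integers costs at most 1, and so does passing from $x_*$ to $x^\circ$. Also $|A_l^Tx^\circ|\le P/2$. Hence $x^\circ$ satisfies both inequalities of row $l$ in (15) with slack at least $\min\{\Delta_l+1,\ P/2\}$. For this slack vector $\delta^*$,

$$\|x^\circ\|_p\Psi(\delta^*)\le\|x^\circ\|_p\Big(10\|c\|_q+\frac{8NL}{P}\Big)\le10\|x^\circ\|_p\|c\|_q+4n .$$

So if $B\ge N+\|x^\circ\|_p\|c\|_q$, Proposition 3 applies to (15) with parameters $O(B)$ and $5K$. If instead $B\ge N+\frac15\sum_{l,j}w_{lj}|x_j^\circ|$, Proposition 2 applies with parameter $O(B)$. Accept the level when the procedure returns a valid point. In either case, every level $\lambda\ge f_*$ is accepted.

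Since $|f_*-f(0)|\le5K$, we can bisect over the levels $f(0)+k$ with integer $|k|\le5K+1$. After $O(\log K)$ trials we have an accepted level $\lambda$ such that $\lambda-1$ was rejected or is the lowest level. In both cases $\lambda<f_*+1$, so the corresponding point is a 5-solution. Returning to the original units gives the main result.

**Theorem.** *Let $p,q\in[1,\infty]$ with $1/p+1/q=1$. Given $K$ as above and a number*

$$B\ge N+\|x^\circ\|_p\,\|c\|_q, \tag{16}$$

*a deterministic method finds an $\varepsilon$-solution of (1) in $O(B\log^6B\,\log^2K)$ operations. The same conclusion holds if (16) is replaced by*

$$B\ge N+\frac M\varepsilon\sum_{l,j}w_{lj}|x^\circ_j|. \tag{17}$$

The number $B$ is needed only to know when to stop. One can run the method with $B=N,2N,4N,\dots$ and keep the best point found that has $g\le\varepsilon$.

**Example 1 (the 1-norm).** By (14), $\|c\|_\infty\le2MLs_{\rm act}/\varepsilon$. By the definition of $x^\circ$,

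$$\|x^\circ\|_1\le\min\{R_1,\ 5MLR_2^2/\varepsilon\}.$$

Thus (16) gives (3).

There is a polynomial gain even when all rows are active. Let $s_m,s_n,M$ and the nonzero entries of $A$ be of order one, with $m\asymp n$. Suppose that $x_*$ has $\sqrt n$ nonzero coordinates, each of order one, and that $\varepsilon=n^{-1/2}$. Estimate (2) and that of [5] are then of order $n^{3/2}$, and that of [7] is of order $n^{5/4}$. Estimate (3) is $\tilde O(n)$. □

**Example 2 (the Euclidean norm).** From $w_{lj}\le2n_l|A_{lj}|$ and (16) we obtain the cost

$$\tilde O\bigg(N+MR_2\,\big\||A|\big\|_{\rm op}\Big(\sum_l\frac{n_l^2}{(\varepsilon+\Delta_l)^2}\Big)^{1/2}\bigg).$$

In the worst case this is $\tilde O\big(N+\sqrt{s_nN}\,M\||A|\|_{\rm op}R_2/\varepsilon\big)$. For rows of bounded length it is therefore at least as good as the randomized estimate of [7], up to logarithms. That paper identifies $\max\{L,\||A|\|_{\rm op}\}$ as the best constant for its sampling approach, but gives no efficient sampler attaining it. For long rows, the estimate of [7] can still be smaller than ours, by a factor of at most $\tilde O(\sqrt{s_n})$. □

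**Example 3 (a box with many rows).** Let $Q\subseteq[-R,R]^n$. Taking $p=\infty$ in (16) gives

$$\tilde O\Big(N+MLR\sum_l\frac{n_l}{\varepsilon+\Delta_l}\Big). \tag{18}$$

Dropping the slacks recovers the estimate of [5], up to logarithms.

For randomly perturbed data, (18) is much smaller. Let $J=\varnothing$, and replace $\sigma_l$ by $\sigma_l+\xi_l$. Here the $\xi_l$ are independent and uniform on $[0,\rho]$, with $\varepsilon\le\rho\le MLR$. Take $K=\lceil MLR/\varepsilon\rceil+1$. For fixed $x$ and $\lambda$, the sum

$$Y(x,\lambda)=\sum_l\frac{\varepsilon}{\varepsilon+|\lambda-\sigma_l(A_l^Tx)-\xi_l|}$$

has independent terms in $[0,1]$. Therefore

$$\mathbb EY\le\frac{2m\varepsilon}{\rho}\ln\Big(1+\frac\rho\varepsilon\Big),\qquad \mathbb Ee^Y\le e^{2\mathbb EY},\qquad \mathbb P(Y>2\mathbb EY+t)\le e^{-t}.$$

The perturbed optimal value lies in a fixed interval of length $\rho$. Take a grid of step $\varepsilon$ on this interval and of step $\varepsilon/(ML)$ on $[-R,R]^n$. It has at most $(2K+1)^{n+1}$ points. Rounding $(x_*,f_*)$ to the grid changes each slack by at most $2\varepsilon$, and hence changes $Y$ by a factor of at most 3. By the union bound, with probability at least $1-e^{-n}$,

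$$\sum_l\frac\varepsilon{\varepsilon+\Delta_l}=O\Big(\Big(n+\frac{m\varepsilon}\rho\Big)\ln K\Big).$$

On this event the perturbed problem is solved in

$$\tilde O\Big(N+s_nMLR\Big(\frac m\rho+\frac n\varepsilon\Big)\Big)$$

operations. When $s_n,M,L,R,\rho$ are of order one, this is $\tilde O(m+n/\varepsilon)$, so the number of rows no longer multiplies $1/\varepsilon$. If also $m\ge n$ and $R_2^2\asymp n$, then (2) is at least of order $m/\varepsilon^2$, and the estimates of [5, 7] are at least of order $m/\varepsilon$. □
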